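# Estimating the Residual Waiting Time Without Ergodicity

Claude

*Autonomous unpublished manuscript*

**Abstract**—Morvai and Weiss gave a scheme that estimates, along stopping times, the conditional expectation of the waiting time until the next zero of a binary process. It is almost surely consistent for all stationary ergodic processes whose waiting time has a finite moment of a given order $\alpha>2$, and its stopping times have density one on the renewal processes among them. We show that ergodicity cannot be omitted, and we find the cost of removing it. For each $\alpha>0$ there is a scheme that is consistent for all stationary processes whose waiting time has a finite $\alpha$th moment, and whose $n$th stopping time is $O(n^{1+1/\alpha})$ on the renewal processes of this class. No scheme consistent on this class achieves $o(n^{1+1/\alpha})$ on any nondegenerate renewal process in it, not even on fair coin tossing. The counterexamples are mixtures of two ergodic processes.

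## I. INTRODUCTION AND RESULTS

Consider a two-sided stationary binary process $\{X_t\}$ with law $P$. Write $X_i^j=(X_i,\dots,X_j)$, and let $P(w)$ be the probability of a word $w$. The residual and the elapsed waiting times are

$$\sigma_t=\sup\{l\ge0: X_{t+1}=\dots=X_{t+l}=1\},\qquad \tau_t=\inf\{l\ge 0:X_{t-l}=0\}.$$

We want to estimate

$$\theta_t=\theta^P_t=E_P(\sigma_t\mid X_0^t)$$

without knowing $P$. A *scheme* consists of stopping times $\lambda_1<\lambda_2<\cdots$ on $X_0^\infty$ and real-valued estimates $f_n=f_n(X_0^{\lambda_n})$. It is *consistent* for $P$ if, almost surely, all the $\lambda_n$ are finite and $f_n-\theta^P_{\lambda_n}\to0$.

A *renewal process* is a stationary ergodic process in which zeros occur and the distances between successive zeros are independent and identically distributed. It is *nondegenerate* if these distances are not constant. In that case it has positive entropy.

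For $\alpha>2$, Morvai and Weiss [9] constructed a scheme that is consistent for all ergodic processes with $E\sigma_0^\alpha<\infty$ and satisfies $\lambda_n/n\to1$ on the renewal processes among them (see also [10]). We ask whether ergodicity is needed.

There are two reasons to expect that it is not. First, the universal part of their scheme comes from [5], [6] and uses only stationarity. Second, ergodicity is irrelevant when bounded estimates are used for a bounded function of $\sigma_t$. Indeed, let $Y_n$ be the error of the $n$th estimate relative to the ergodic component of the observed path. The error relative to $P$ is then $E(Y_n\mid X_0^{\lambda_n})$. By Blackwell and Dubins [3, Theorem 2], this tends to zero almost surely whenever the $Y_n$ are uniformly bounded and tend to zero almost surely. For $\sigma_t$ itself, however, we shall see that a component which is not being observed can disturb $\theta_t$ forever.

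We treat a range of moment conditions at once. Fix integers $1\le b_1\le b_2\le\cdots$ such that, for some constant $C$,

$$b_n\to\infty,\qquad b_{2n}\le Cb_n. \tag{1}$$

Put $t_0=0$ and $t_n=b_1+\dots+b_n$. Our moment condition is

$$\sum_{n=1}^\infty P(\sigma_0\ge b_n)<\infty. \tag{2}$$

For $b_n=\lceil cn^{1/\alpha}\rceil$ it says that $E\sigma_0^\alpha<\infty$, and $t_n$ has order $n^{1+1/\alpha}$. For $b_n=\lceil a^{-1}\log(n+1)\rceil$ it says that $Ee^{a\sigma_0}<\infty$, and $t_n$ has order $n\log n$.

Our scheme keeps the test and the universal estimator of [9]. Let $c_t(z)$ count the occurrences of a word $z$ in $X_0^{t-1}$, the count being $t$ for the empty word. Let $\hat p_t(z)$ be the fraction of these occurrences that are followed by a zero. Ratios with zero denominator and maxima over empty sets are taken to be $0$. The test statistic is

$$\hat\Delta_t=\max\left\{|\hat p_t(z)-\hat p_t(01^k)| : k\ge0,\ z\text{ ends in }01^k,\ c_t(z)>\sqrt t\right\}.$$

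The universal estimator is given by $\eta_0=0$ and

$$\eta_j=\eta_{j-1}+\min\{t>0:X_t^{\eta_{j-1}+t}=X_0^{\eta_{j-1}}\},\qquad m_j=\frac1j\sum_{i=0}^{j-1}\min(\sigma_{\eta_i},\eta_{i+1}-\eta_i).$$

Fix $0<\rho<1/2$. Let $\lambda_1<\lambda_2<\cdots$ be the times $t\ge1$ at which one of the following two rules applies.

**(A)** If $\hat\Delta_t>t^{-1/5}$ and $t=\eta_j$ for some $j$, the estimate is $m_j$.

**(B)** If $\hat\Delta_t\le t^{-1/5}$, $t=t_j$ for some $j$, and $k=\tau_t$ satisfies $k\le t$ and $c_t(1^k)\ge\rho\, c_t(0)$, the estimate is $c_t(1^{k+1})/c_t(01^k)$.

As in [8, Theorem 5], the cutoff in (B) keeps the elapsed time bounded along each path.

**Theorem 1.** *Assume (1). The scheme above is consistent for every stationary binary process satisfying (2), ergodic or not. Almost surely on the event that the ergodic component is a renewal process,*

$$\liminf_{n\to\infty}\frac1n\#\{j\le n: t_j\in\{\lambda_1,\lambda_2,\dots\}\}\ge1-\rho,$$

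*and hence $\lambda_n\le t_{2n}\le2Ct_n$ for all large $n$.*

The order $t_n$ cannot be improved, even by a scheme designed for one particular renewal process with sufficiently light tails. For an arbitrary scheme put $N(t)=\#\{n:\lambda_n<t\}$ and

$$G=\{\lambda_n/t_n\to0\}\cup\{N(t_n)\ge n\log^2n\text{ infinitely often}\}.$$

**Theorem 2.** *Assume (1). Let $P$ be stationary and ergodic, with positive entropy, and suppose that $\sum_nP(\sigma_0\ge\delta b_n)<\infty$ for every $\delta>0$. Let $0<\varepsilon<1$. For every scheme there is a stationary ergodic $Q$ satisfying (2) such that, for $R=(1-\varepsilon)P+\varepsilon Q$,*

$$\limsup_{n\to\infty}|f_n-\theta^R_{\lambda_n}|=\infty\qquad P\text{-almost surely on }G.$$

For $b_n=\lceil cn^{1/\alpha}\rceil$, the tail conditions in both theorems reduce to $E\sigma_0^\alpha<\infty$, whatever the value of $c>0$. Since $P\ll R$, consistency for $R$ forces $P(G)=0$. This gives the answer to our question.

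**Corollary.** *Let $\alpha>0$, and let $\mathcal S_\alpha$ be the class of stationary binary processes with $E\sigma_0^\alpha<\infty$.*

*(i) For every $a>0$ there is a scheme, consistent on $\mathcal S_\alpha$, such that $\limsup_n\lambda_n/n^{1+1/\alpha}\le a$ almost surely for every renewal process in $\mathcal S_\alpha$.*

*(ii) Suppose that a scheme is consistent for all mixtures of two ergodic members of $\mathcal S_\alpha$. Then for every ergodic process in $\mathcal S_\alpha$ with positive entropy, almost surely,*

$$\limsup_{n\to\infty}\frac{\lambda_n}{n^{1+1/\alpha}}>0\qquad\text{and}\qquad\liminf_{n\to\infty}\frac{\log\lambda_n}{\log n}\ge1+\frac1\alpha .$$

For an example, take $b_n=\lceil\log^2(n+1)\rceil$ in Theorem 2. Every scheme with density one on the fair coin, including that of [9], has unbounded errors with probability at least $0.99$ for some mixture of the coin with an ergodic process whose waiting time has all moments. Moreover, $b_n$ may grow arbitrarily slowly when $P$ has bounded runs of ones, so no condition of the form (2) restores density one.

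The exponent can be understood as follows. A component may imitate $P$ for about $T$ steps and then produce a run of $L\approx T^{1/(1+\alpha)}$ ones. A conditional probability of $1/L$ for this run already changes $\theta_t$ by a constant. Such a component can therefore spoil about $L$ of the $T$ instants. A scheme does not know which ones, and it can afford only about $T/L$ estimates.

The impossibility results of Bailey [2], Ryabko [14], and Morvai and Weiss [7], [8, Theorem 4] construct the ergodic process on whose paths a scheme fails. We borrow their device of choosing the continuation of a word against the estimator. In Theorem 2, however, the failure occurs on the paths of a prescribed process. Al-Najjar and Shmaya [1] compare the conditional probabilities of a stationary process with those of its ergodic components. Their targets are bounded, so the present effect does not arise there.

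## II. PROOF OF THEOREM 1

The proof has six steps. Steps 1 and 2 adapt arguments from [9] and settle the non-renewal paths. On a renewal path, $\theta_t$ receives contributions from both renewal and non-renewal components. These are treated in Steps 3 and 4, of which the second is the main one. Step 5 counts the estimates.

**Step 0.** We record some consequences of stationarity.

Suppose that $\sigma_0<\infty$ almost surely. Since $P(01^j)=P(1^j)-P(1^{j+1})=P(1^j0)$,

$$P(\tau_0=k,\ \sigma_0\ge j)=P(\sigma_0=k+j). \tag{3}$$

Summation over $j$ gives the following forms of Kac's formula, for integers $k,b\ge0$ and for $\alpha>0$:

$$E\big((\sigma_0-b)^+;\ \tau_0=k\big)=P(\sigma_0>k+b), \tag{4}$$

$$E\big(\sigma_0^{1+\alpha};\ \tau_0=k\big)\le(1+\alpha)E\sigma_0^\alpha. \tag{5}$$

By (4) with $b=0$, $\theta_t$ is finite whenever $X_0^t$ contains a zero.

By (1), $b_n=O(n^{1/\alpha})$ for some $\alpha\in(0,1]$. For this $\alpha$, condition (2) implies $E\sigma_0^\alpha<\infty$. Also $t_{2n}\le2Ct_n$, because $b_{2j-1}+b_{2j}\le2Cb_j$.

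**Step 1.** We check that the test identifies the type of the ergodic component.

Let $P_\omega$ be the ergodic component of the path $\omega$, given by the limiting word frequencies in $X_0^\infty$. Put

$$H=\{\omega:P_\omega\text{ is not a renewal process}\}.$$

This event is shift invariant and depends only on $X_0^\infty$. We argue under $P_\omega$.

If $\omega\in H$, some word $z$ of positive probability, ending in $01^k$, has $P_\omega(0|z)\ne P_\omega(0|01^k)$. The ergodic theorem then gives $\liminf_t\hat\Delta_t>0$.

If $\omega\notin H$ and $\hat\Delta_t>t^{-1/5}$, then some word $z$ containing a zero satisfies

$$c_t(z)>\sqrt t,\qquad |\hat p_t(z)-P_\omega(0|z)|>t^{-1/5}/2.$$

Given the path up to the end of the first occurrence of $z$, the symbols following its successive occurrences are independent with law $P_\omega(\cdot|z)$. There are at most $t^2$ choices for the interval occupied by that first occurrence, and at most $t$ values of $c_t(z)$. Hoeffding's inequality gives

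$$P_\omega(\hat\Delta_t>t^{-1/5})\le2t^3\exp(-t^{1/10}/2),$$

which is summable.

Thus, almost surely, the test eventually selects rule (A) on $H$ and rule (B) on $H^c$.

**Step 2.** We prove that $m_j-\theta_{\eta_j}\to0$ almost surely.

Define backward recurrence times by $\zeta_0=0$ and

$$\zeta_j=\zeta_{j-1}+\min\{t>0:X_{-\zeta_{j-1}-t}^{-t}=X_{-\zeta_{j-1}}^0\}.$$

All $\eta_j$ and $\zeta_j$ are finite by Poincaré recurrence. The sequences of words $(X_0^{\eta_j})_{j\ge0}$ and $(X_{-\zeta_j}^0)_{j\ge0}$ have the same law. Indeed, each begins with $(w_0,\dots,w_j)$ with probability $P(w_j)$ if $w_0$ is a letter and every $w_{i-1}$ occurs in $w_i$ exactly twice, as a prefix and as a suffix. Otherwise the probability is zero.

On $\{\tau_0=k\}$, for $l\ge k$, the variable $E(\sigma_0|X_{-l}^0)$ equals $E(\sigma_0I_{\{\tau_0=k\}}|X_{-l}^0)$. The latter is a uniformly integrable martingale in $l$, by (4). Hence $E(\sigma_0|X_{-\zeta_j}^0)$ has a finite limit almost surely. By the equality of laws, so does $\theta_{\eta_j}$.

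Fix $k$. Let $\xi_j=\sigma_{\eta_j}$ if $X_0^{\eta_j}$ ends in $01^k$, and $\xi_j=0$ otherwise. In the first case there is a zero in $(\eta_j,\eta_{j+1}]$, so $\xi_j=\min(\sigma_{\eta_j},\eta_{j+1}-\eta_j)$. In particular, $\xi_j$ is always a function of $X_0^{\eta_{j+1}}$.

The equality of laws and (5) give $\sup_jE\xi_j^{1+\alpha}<\infty$. Martingale differences bounded in $L^{1+\alpha}$ obey the strong law of large numbers [4, Theorem 2.18], so

$$\frac1j\sum_{i<j}\big(\xi_i-E(\xi_i|X_0^{\eta_i})\big)\to0\quad\text{almost surely.}$$

On almost every path, all but finitely many of the words $X_0^{\eta_i}$ end in the same $01^k$. For this $k$ we have $E(\xi_i|X_0^{\eta_i})=\theta_{\eta_i}$ eventually. Therefore $m_j$ and $\theta_{\eta_j}$ have the same limit. With Step 1, this proves consistency on $H$.

**Step 3.** We find the contribution of the renewal components to $\theta_t$.

Fix $k$. Set

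$$\mu_k(\omega)=P_\omega(1^{k+1})/P_\omega(01^k)\quad\text{on }H^c,\qquad\mu_k=0\quad\text{on }H.$$

Let $w$ be a word of length $t+1$ ending in $01^k$. For $\omega\notin H$, the renewal property and (4) give $E_{P_\omega}(\sigma_t;X_0^t=w)=\mu_k(\omega)P_\omega(w)$. Integrating over $H^c$,

$$E(\sigma_tI_{H^c};X_0^t=w)=E(\mu_k;X_0^t=w).$$

The left side is finite by (4). We may therefore apply Lévy's martingale convergence theorem to $\mu_k$ on each of these countably many cylinders. Almost surely, as $t\to\infty$ through the times with $\tau_t=k$,

$$E(\sigma_tI_{H^c}|X_0^t)=E(\mu_k|X_0^t)\to\mu_k. \tag{6}$$

**Step 4.** We prove that the other components are negligible at the times $t_n$.

Fix $k$ and let $U_n=\sigma_{t_n}I_{\{\tau_{t_n}=k\}}$. We claim that almost surely on $H^c$,

$$E(U_nI_H|X_0^{t_n})=o\big(1+E(U_n|X_0^{t_n})\big). \tag{7}$$

By (4) and (2), $\sum_nE(U_n-b_n)^+<\infty$. Hence $E((U_n-b_n)^+|X_0^{t_n})\to0$ almost surely, and we may replace $U_n$ by $\min(U_n,b_n)$.

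For a finite interval $J$ of integers put

$$\pi(J)=P(H\mid X_j,\ j\in J),\qquad e(l)=E\,\pi([0,l])^2.$$

Suppose that $J\subset J'$ are translates of $[0,l]$ and $[0,l']$. The invariance of $H$ and the orthogonality of martingale increments give

$$E\big(\pi(J')-\pi(J)\big)^2=e(l')-e(l). \tag{8}$$

The function $e$ is nondecreasing and bounded by $1$. Thus the numbers $d_n=e(t_{n+2})-e(t_{n-1})$ are summable.

Fix $\delta>0$. For $n$ with $t_n\ge k$, abbreviate $t=t_n$ and $b=b_n$, and let

$$V_j=\min(\sigma_j,b)I_{\{\tau_j=k\}}.$$

For $0\le i<b$ define

$$J_i=[b-i,\ t-i],\qquad J_i'=[-i,\ t+2b-i],\qquad F_i=\{\pi(J_i')>\pi(J_i)+\delta\}.$$

We have $J_i\subset[0,t]$ and $[0,t+b]\subset J_i'$, and $V_t$ is a function of $X_0^{t+b}$. Therefore

$$E(V_tI_H|X_0^t)=E(V_t\pi(J_i')|X_0^t)\le(\pi(J_i)+\delta)E(V_t|X_0^t)+E(V_tI_{F_i}|X_0^t).$$

Averaging over $i$ yields

$$E(V_tI_H|X_0^t)\le(\bar\pi_n+\delta)E(V_t|X_0^t)+r_n, \tag{9}$$

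where

$$\bar\pi_n=\frac1b\sum_{i=0}^{b-1}\pi(J_i),\qquad r_n=\frac1b\sum_{i=0}^{b-1}E(V_tI_{F_i}|X_0^t).$$

Note that $t-b=t_{n-1}$ and $t+2b\le t_{n+2}$. By (8) and convexity, $E(\bar\pi_n-\pi([0,t_n]))^2\le d_n$. Since $\pi([0,t_n])\to I_H$, we get $\bar\pi_n\to I_H$ almost surely.

It remains to bound $r_n$. If $j<j'$ and $\tau_j=\tau_{j'}=k$, there is a zero in $(j,j']$. So the variables $V_t,\dots,V_{t+b-1}$ count disjoint sets of ones, all lying in $(t,t+2b)$, and their sum is at most $2b$. A shift by $i$ carries $(J_i,J_i')$ to $(J_0,J_0')$. By stationarity, Chebyshev's inequality and (8),

$$Er_n=\frac1bE\Big(I_{F_0}\sum_{i=0}^{b-1}V_{t+i}\Big)\le2P(F_0)\le\frac{2d_n}{\delta^2}.$$

Thus $r_n\to0$ almost surely. Letting $\delta$ tend to zero along a sequence in (9) proves (7).

**Step 5.** We complete the proof on $H^c$.

For each fixed $k$, along the $n$ with $\tau_{t_n}=k$, equations (6) and (7) give

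$$\theta_{t_n}=\mu_k+o(1+\theta_{t_n}).$$

Since $\theta_{t_n}$ is eventually finite, it tends to $\mu_k$ along these $n$. By the ergodic theorem, the estimate in (B) has the same limit. Furthermore, $P_\omega(1^k)<\rho P_\omega(0)$ for some $k$, and $c_t(1^k)$ is nonincreasing in $k$. So (B) uses only finitely many values of $\tau_t$ on each path, and its errors tend to zero.

To count the estimates, let $K$ be the least integer with $P_\omega(1^K)\le\rho P_\omega(0)$. Eventually every $t_n$ with $\tau_{t_n}<K$ is used. Since $P(\tau_{t_n}\ge b_n)=P(\sigma_0\ge b_n)$ is summable, $\tau_{t_n}<b_n$ eventually.

If $\tau_{t_n}=j<b_n$, a zero occurs at time $t_n-j>t_{n-1}$ and is followed by $j$ ones. Hence the renewal property gives

$$P_\omega(K\le\tau_{t_n}<b_n\mid X_0^{t_{n-1}})\le\sum_{j\ge K}\frac{P_\omega(01^j)}{P_\omega(0)}=\frac{P_\omega(1^K)}{P_\omega(0)}\le\rho.$$

By the strong law for bounded martingale differences, the indices $n$ for which $t_n$ is not used have upper density at most $\rho$. Theorem 1 is proved.

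## III. PROOF OF THEOREM 2

We choose $Q$ at random and show that almost every choice works. Steps 1 and 2 concern the paths of $P$, and Step 3 constructs $Q$. Step 4 exhibits a parameter of $Q$ that moves the conditional expectation without changing the probability of the observed word. Step 5 uses this parameter against the scheme.

**Step 0.** We fix the scales.

Choose $k_0\ge1$ with $b_{2^{k_0}}\ge4$. For $k\ge k_0$ put

$$T_k=t_{2^k},\qquad L_k=\lfloor b_{2^k}/4\rfloor,\qquad D_k=N(T_{k+1})-N(T_k).$$

Then $L_k\to\infty$ and $b_{2^k}\le8L_k$. Using $b_n\le t_n\le nb_n$, we obtain

$$3L_k<b_{2^k}\le T_k,\qquad T_{k+1}\le2CT_k\le16C\,2^kL_k. \tag{10}$$

**Step 1.** We prove that $P$-almost surely, for all large $k$:

(a) $X_0^{T_{k+1}-1}$ does not contain $L_k$ consecutive ones;

(b) the words $S_t=X_{t-T_k+1}^t$, for $T_k\le t<T_{k+1}$, are distinct.

By (3), $P(X_0=0,\sigma_0\ge j)=P(\sigma_0=j)$. This is nonincreasing in $j$, so for $j\ge1$ it is at most $(2/j)P(\sigma_0\ge j/2)$. Consequently

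$$P\big(X_t=0\text{ and }\sigma_t\ge\delta b_n\text{ for some }t\in[t_{n-1},t_n)\big)\le\frac2\delta P(\sigma_0\ge\delta b_n/2).$$

The right side is summable for every $\delta>0$. Hence the longest run of ones in $X_0^{t_n-1}$ has length $o(b_n)$ almost surely. Since $b_{2^{k+1}}\le8CL_k$, (a) follows.

Let $\chi>0$ be the entropy of $P$, in nats. By the Shannon–McMillan–Breiman theorem (see [15]) and (10), the event

$$\Omega_k=\{|\log P(X_0^m)+\chi m|\le\chi T_k/4\text{ for all }0\le m<T_{k+1}\}$$

occurs for all large $k$, almost surely.

Fix $T_k\le t<t'<T_{k+1}$. If $S_t=S_{t'}$, then $X_0^{t'}$ is determined by $X_0^{t'-T_k}$. On $\Omega_k$ the shorter word has at most $e^{\chi(t'-T_k)+\chi T_k/4}$ possible values, and each value of the longer word has probability at most $e^{-\chi t'+\chi T_k/4}$. Thus

$$P(\Omega_k\text{ occurs and (b) fails})\le T_{k+1}^2e^{-\chi T_k/2}.$$

This is summable by (10), which proves (b).

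**Step 2.** We find numbers $p_k\in[0,1]$ and $0<A_k\to\infty$ such that

$$\sum_kA_k2^kp_k<\infty,\qquad\sum_kp_kD_k=\infty\quad P\text{-almost surely on }G. \tag{11}$$

Let $G_1=\{\lambda_n/t_n\to0\}$. On $G_1$, (10) gives $\lambda_{2^{k+j}}=o(T_k)$ for every fixed $j$, so $2^{-k}N(T_k)\to\infty$. Choose $k_0<k_1<k_2<\cdots$ with

$$P\big(G_1\cap\{2^{-k_i}N(T_{k_i})<2^i\}\big)\le2^{-i}\qquad(i\ge1),$$

and put

$$v_k=k^{-2}+\sum_{i\ge1}2^{-i}I_{\{k=k_i\}}.$$

The $v_k$ are summable. The series $\sum_kv_k2^{-k}N(T_k)$ diverges almost surely on $G_1$, by the Borel–Cantelli lemma. It also diverges on $G\setminus G_1$, because there $k^{-2}2^{-k}N(T_k)$ does not tend to zero.

Set $p_j=\sum_{k>j}v_k2^{-k}$ for $j\ge k_0$. Then $p_j\le1$ and $\sum_j2^jp_j\le\sum_kv_k<\infty$. Since

$$N(T_k)=N(T_{k_0})+\sum_{k_0\le j<k}D_j,$$

the second part of (11) holds. The first holds if $A_k$ tends to infinity slowly enough.

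**Step 3.** We construct $Q$ and verify (2).

For each $k\ge k_0$, form a random set $\mathcal W_k\subset\{0,1\}^{T_k}$ by including each word with probability $p_k$. Let $s_k$ be uniform on $\{0,\dots,L_k\}$. All these choices are independent.

For each word $u$ of length $T_{k+1}$ with $P(u)>0$ whose last $T_k$ letters form a word of $\mathcal W_k$, introduce a *block of type $k$*, labelled $(k,u)$:

$$B=u\,1^{L_k+s_k}\,0\,1^{2L_k-s_k}\,0,\qquad\text{with weight }\nu(B)=\frac{A_kP(u)}{L_k}.$$

Add one more block, the single letter $0$, with weight $1$. The labels, weights and lengths of the blocks do not depend on the $s_k$.

Let $\varphi(x)=1+\#\{n:b_n\le x\}$. Condition (2) says that $E\varphi(\sigma_0)<\infty$. By hypothesis $\kappa=E_P\varphi(3\sigma_0)$ is finite, and by (10) $\varphi(3L_k)\le2^k$.

For a word $z$, let $\ell_i(z)$ be the number of consecutive ones in $z$ beginning at position $i$. Put $\Phi(B)=\sum_{i=1}^{|B|}\varphi(\ell_i(B))$.

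In a block of type $k$, a position $i$ of $u$ satisfies $\ell_i(B)\le3\ell_i(u)$ unless it belongs to the terminal run of ones of $u$ and $\ell_i(u)<L_k$. These exceptional positions and the positions after $u$ number at most $5L_k$, and at each of them $\ell_i(B)\le3L_k$. Hence, for every value of $s_k$,

$$\Phi(B)\le\sum_{i=1}^{T_{k+1}}\varphi(3\ell_i(u))+5L_k2^k.$$

Multiply the right side by $\nu(B)$, sum over the blocks of type $k$, and average over $\mathcal W_k$. Since $\sum_uP(u)\varphi(3\ell_i(u))\le\kappa$, the result is at most

$$\frac{A_kp_k}{L_k}\big(\kappa T_{k+1}+5L_k2^k\big)\le(16C\kappa+5)A_k2^kp_k.$$

This is summable by (11). So for almost every $(\mathcal W_k)$, and for all $(s_k)$,

$$Z:=\sum_B\nu(B)|B|\le\sum_B\nu(B)\Phi(B)<\infty.$$

Consider the Markov chain whose state is a block label together with a position in that block. It moves through the block, and then starts a new block chosen with probability proportional to $\nu$. This chain is irreducible, and it has a stationary distribution giving mass $\nu(B)/Z$ to each position of $B$. Its stationary version is therefore ergodic.

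Let $Q$ be the law of the letters read by this stationary chain. Then $Q$ is stationary and ergodic. Every block ends in a zero, so

$$E_Q\varphi(\sigma_0)=\frac1Z\sum_B\nu(B)\Phi(B)<\infty.$$

Thus $Q$ satisfies (2).

**Step 4.** We determine the effect of a single $s_k$.

Fix all the sets $\mathcal W_j$ and all $s_j$ with $j\ne k$. Let $T_k\le t<T_{k+1}$. Let $w$ be a word of length $t+1$ with $P(w)>0$ that does not contain $L_k$ consecutive ones and ends in a word of $\mathcal W_k$.

*Claim. $Q(w)$ does not depend on $s_k$, while $E_Q(\sigma_t;X_0^t=w)$ is a finite affine function of $s_k$ with slope at least $A_kP(w)/(ZL_k)$.*

Realize the processes for all values of $s_k$ on the same Markov chain. Changing $s_k$ only moves the zero within each stretch $1^{L_k+s_k}01^{2L_k-s_k}$ of a block of type $k$. The first $L_k$ and the last $L_k$ positions of this stretch always carry ones. Call the remaining positions its *middle*.

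The interval $[0,t]$ has more than $3L_k$ positions. If it meets a middle, it therefore contains $L_k$ consecutive ones for every $s_k$. So $X_0^t=w$ can occur only when $[0,t]$ avoids all middles. It follows that the event $\{X_0^t=w\}$ is the same for all $s_k$.

Let $F$ be the part of this event on which no zero occurs after $t$ and before the next middle. It too is the same for all $s_k$. On $F$, increasing $s_k$ by one increases $\sigma_t$ by one. On $\{X_0^t=w\}\setminus F$ it leaves $\sigma_t$ unchanged. The expectation is finite by (4), since $w$ contains a zero. It is therefore affine in $s_k$, and its slope is the probability of $F$.

The event $F$ occurs whenever the chain is, at time $t$, at the last letter of $u$ in a block $(k,u)$ with $u$ ending in $w$. By the stationarity of $P$, this has probability

$$\sum_{u\text{ ends in }w}\frac{A_kP(u)}{ZL_k}=\frac{A_kP(w)}{ZL_k}.$$

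The claim follows.

**Step 5.** We prove that the errors are unbounded.

Let $X$ have law $P$ and be independent of $(\mathcal W_k)$ and $(s_k)$. Fix a path in $G$ for which Step 1 and (11) hold and all initial words have positive probability.

Call $k$ a *hit* if $S_{\lambda_n}\in\mathcal W_k$ for some $\lambda_n\in[T_k,T_{k+1})$. By (b), a large $k$ is a hit with probability

$$1-(1-p_k)^{D_k}\ge1-e^{-p_kD_k}.$$

These events are independent, and their probabilities have infinite sum by (11). So there are almost surely infinitely many hits. Fix sets $(\mathcal W_k)$ for which this happens and the bound of Step 3 holds.

For each large hit $k$, let $t=\lambda_n$ be the first stopping time that produces it, and put $w=X_0^t$. Define

$$\Gamma_k=\frac{R(w)}{P(w)}\big(\theta_t^R-f_n\big)=\frac{(1-\varepsilon)E_P(\sigma_t;X_0^t=w)+\varepsilon E_Q(\sigma_t;X_0^t=w)-R(w)f_n(w)}{P(w)}.$$

By (a), Step 4 applies to $w$. Given the $s_j$ with $j\ne k$, the variable $\Gamma_k$ is thus affine in $s_k$, with slope at least $\varepsilon A_k/(ZL_k)$. Since $s_k$ is uniform on $\{0,\dots,L_k\}$, for every $M>0$,

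$$\Pr(|\Gamma_k|\le M)\le\frac1{L_k}+\frac{2MZ}{\varepsilon A_k}\to0.$$

Hence $|\Gamma_k|\to\infty$ in probability along the hits, and so $\limsup_k|\Gamma_k|=\infty$ for almost every $(s_k)$.

By Fubini's theorem, almost every choice of $(\mathcal W_k)$ and $(s_k)$ gives a process $Q$ for which

$$\limsup_{n\to\infty}\frac{R(X_0^{\lambda_n})}{P(X_0^{\lambda_n})}\,\big|\theta^R_{\lambda_n}-f_n\big|=\infty\qquad P\text{-almost surely on }G.$$

Under $P$, the ratio $R(X_0^t)/P(X_0^t)$ is a nonnegative supermartingale, so it is almost surely bounded in $t$. The errors themselves are therefore unbounded. Theorem 2 is proved.

Further results on residual waiting times of renewal processes, including rates of convergence, can be found in [8], [11], [12]. Other properties of intermittent estimators are studied in [13].

## REFERENCES

[1] N. Al-Najjar, E. Shmaya, "Learning the ergodic decomposition," arXiv:1406.6670, 2014.

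[2] D. H. Bailey, *Sequential Schemes for Classifying and Predicting Ergodic Processes*, Ph.D. thesis, Stanford University, 1976.

[3] D. Blackwell, L. Dubins, "Merging of opinions with increasing information," *Annals of Mathematical Statistics*, vol. 33, pp. 882–886, 1962.

[4] P. Hall, C. C. Heyde, *Martingale Limit Theory and Its Application*, Academic Press, 1980.

[5] G. Morvai, "Guessing the output of a stationary binary time series," in *Foundations of Statistical Inference* (Y. Haitovsky, H. R. Lerche, Y. Ritov, eds.), Physica-Verlag, pp. 207–215, 2003.

[6] G. Morvai, B. Weiss, "Inferring the conditional mean," *Theory of Stochastic Processes*, vol. 11, pp. 112–120, 2005.

[7] G. Morvai, B. Weiss, "Limitations on intermittent forecasting," *Statistics and Probability Letters*, vol. 72, pp. 285–290, 2005.

[8] G. Morvai, B. Weiss, "On universal estimates for binary renewal processes," *Annals of Applied Probability*, vol. 18, no. 5, pp. 1970–1992, 2008.

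[9] G. Morvai, B. Weiss, "Estimating the residual waiting time for binary stationary time series," *IEEE Information Theory Workshop on Networking and Information Theory*, pp. 67–70, 2009.

[10] G. Morvai, B. Weiss, "Inferring the residual waiting time for binary stationary time series," *Kybernetika*, vol. 50, no. 6, pp. 869–882, 2014.

[11] G. Morvai, B. Weiss, "A versatile scheme for predicting renewal times," *Kybernetika*, vol. 52, no. 3, pp. 348–358, 2016.

[12] G. Morvai, B. Weiss, "Universal rates for estimating the residual waiting time in an intermittent way," *Kybernetika*, vol. 56, no. 4, pp. 601–616, 2020.

[13] G. Morvai, B. Weiss, "Consistency, integrability and asymptotic normality for some intermittent estimators," *ALEA*, vol. 18, pp. 1643–1667, 2021.

[14] B. Ya. Ryabko, "Prediction of random sequences and universal coding," *Problems of Information Transmission*, vol. 24, pp. 87–96, 1988.

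[15] P. C. Shields, *The Ergodic Theory of Discrete Sample Paths*, American Mathematical Society, 1996.
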